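# Sparse SAVE at the Cost of Sparse SIR: A Controllability Threshold with Applications to Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $s$ active predictors among $p$, sliced inverse regression (SIR) needs about $s\log p$ observations but can miss directions. Sliced average variance estimation (SAVE) finds them, but its polynomial-time guarantees ask for about $s^2\log p$ observations. We ask where, between the two subspaces, the price changes. It changes at the Krylov subspace generated from the SIR directions by the SAVE matrices, which for almost every model is the whole SAVE subspace. More generally, we define a quantity $\gamma$ from the first two conditional moments, related to the distance to uncontrollability of a linear system. A forward–backward Lasso procedure attains the minimax rate once $n\gtrsim s\log(ep/s)/\gamma^2$, for sub-Gaussian predictors with an unknown, possibly dense covariance matrix. Conversely, under the sparse PCA hardness hypothesis, no polynomial-time method succeeds when $n=o(s/\gamma^2)$. The converse applies to every admissible choice of the reduced conditional moments, which may vary with $n$. For quadratic discriminant analysis, we identify the exact limiting error attainable in polynomial time when $s\log p\ll n\ll s^2$.

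**Keywords:** Average-Case Reduction; Controllability; Krylov Subspace; Sparse Subspace Estimation.

## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response. Let $Y\in\{1,\ldots,H\}$ be a class label or a sliced response. Suppose $\mathrm E X=0$, and write $\pi_h=\Pr(Y=h)$, $\mu_h=\mathrm E(X\mid Y=h)$, $\Sigma_h=\mathrm{Cov}(X\mid Y=h)$ and $\Sigma=\mathrm{Cov}(X)$. With $b_h=\Sigma^{-1}\mu_h$ and $M_h=\Sigma^{-1}(\Sigma_h-\Sigma)$, the targets of SIR (Li, 1991) and SAVE (Cook and Weisberg, 1991) are

$$\mathcal S_{\rm I}=\mathrm{span}(b_1,\ldots,b_H)\ \subseteq\ \mathcal S=\mathrm{span}(M_1,\ldots,M_H).\tag{1}$$

When only $s$ predictors are active, order $s\log p$ observations suffice for $\mathcal S_{\rm I}$ (Lin et al., 2019; Zeng et al., 2024). For $\mathcal S$, Zeng, Zhang and Hao (henceforth ZZH) obtained the error bound $\{s^2\log p/(n\sigma^2)\}^{1/2}$, where $\sigma$ is an eigengap. They interpreted the extra factor of $s$ as the cost of using second moments. Methods for sparse generalized eigenvectors reach better rates, but their convex initialization again needs order $s^2\log p$ observations (Tan et al., 2018). Some barrier is expected in the worst case, since SAVE contains sparse principal component analysis (PCA). This does not tell us which models, or which directions in a given model, are expensive.

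In this paper, we determine both. Let $\mathcal S_{\rm K}$ be the smallest subspace that contains $\mathcal S_{\rm I}$ and is invariant under every $M_h$. For a fixed reduced model, $\mathcal S_{\rm K}$ can be recovered from order $s\log p$ observations, while recovering any direction of $\mathcal S$ orthogonal to it is as hard as sparse PCA. Almost every model has $\mathcal S_{\rm K}=\mathcal S$, even for a binary response, where SIR supplies only one direction.

A model can be close to an exceptional one, and its signals can have several scales. Our main result covers all such cases with one formula. For explicit quantities $\gamma\le\sigma_*$, the sample sizes needed to recover $\mathcal S$ are

$$\frac{s\log p}{\sigma_*^2}\ \text{ with unlimited computation},\qquad \frac{s\log p}{\gamma^2}\ \text{ in polynomial time}.$$

The upper bounds are unconditional. The polynomial-time lower bound assumes that sparse PCA is hard, and it matches up to a logarithmic factor.

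The results carry over to quadratic discriminant analysis (QDA). The bound of Cai and Zhang (2021) counts the nonzero entries of a difference of precision matrices, of which there can be $s^2$. ZZH bound the excess risk by $\{s^2\log p/(n\sigma^2)\}^{1/3}$. Neither bound is informative when $n\ll s^2$. In that range, we show that the best polynomial-time error is the Bayes error of the projection onto $\mathcal S_{\rm K}$.

### 1.1 Notation and organization of the paper

We equip $\mathbb R^p$ with the inner product $\langle u,v\rangle=u^\top\Sigma v$, and $\|\cdot\|_\Sigma$ denotes the associated vector and operator norms. In this geometry, $P_V$ is the orthogonal projection onto $V$, $Q_V=I-P_V$, and $\mathcal S\ominus V$ is the orthogonal complement of $V$ in $\mathcal S$. We abbreviate $P=P_{\mathcal S}$ and $d=\dim\mathcal S$.

The Euclidean projection is $\Pi_V$, the spectral norm is $\|\cdot\|$, and the coordinate vectors are $e_j$. Define

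$$D(V,\mathcal S)=\frac{\|\Pi_V-\Pi_{\mathcal S}\|_F}{\sqrt{2d}},\qquad \|u\|_{(s)}=\|u\|_2+\frac{\|u\|_1}{\sqrt s},\qquad \epsilon=\sqrt{\frac{s\log(ep/s)}{n}}.$$

Unless indicated otherwise, constants $c$, $C$ and those hidden in $\lesssim$ depend only on the constants $a,m,d_{\max}$ of Section 4.

Section 2 introduces the population quantities and Section 3 the estimator. Section 4 gives the upper and lower bounds, Section 5 treats QDA, and Section 6 discusses limitations. The proofs are in the Supplementary Materials, which follow the references.

## 2 Population model and parameterization

### 2.1 The core of a SAVE model

The law of total variance gives

$$\Sigma=\sum_h\pi_h(\Sigma_h+\mu_h\mu_h^\top).\tag{2}$$

Hence $\sum_h\pi_hM_h=-\sum_h\pi_hb_h\mu_h^\top$ has range $\mathcal S_{\rm I}$, which proves the inclusion in (1). Each $M_h$ is self-adjoint with range in $\mathcal S$, so

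$$M_h=PM_hP.\tag{3}$$

Choose a basis $\beta$ of $\mathcal S$ with $\beta^\top\Sigma\beta=I_d$. Let $\eta_h$ and $\Psi_h$ be the mean and covariance of $Z=\beta^\top X$ given $Y=h$. By (3),

$$b_h=\beta\eta_h,\qquad M_h=\beta(\Psi_h-I_d)\beta^\top\Sigma .$$

We call $\mathcal C=(\pi_h,\eta_h,\Psi_h)_{h\le H}$ the *core*. It is defined up to rotation. It satisfies $\sum_h\pi_h\eta_h=0$ and $\sum_h\pi_h(\Psi_h+\eta_h\eta_h^\top)=I_d$, and the matrices $\Psi_h-I_d$ have no common null vector. We identify subspaces of $\mathcal S$ with subspaces of $\mathbb R^d$ through $\beta$.

### 2.2 The Krylov subspace and the threshold

Suppose that a subspace $V\subseteq\mathcal S$ has already been found. Define

$$\rho(V)=\max_h\big\{\|Q_Vb_h\|_\Sigma\vee\|Q_VM_hP_V\|_\Sigma\big\},\qquad \theta(V)=\max_h\|Q_VM_h\|_\Sigma .$$

The first quantity measures how far the means, or the images of known directions, reach outside $V$. The second measures all the second-order signal left outside $V$. Put

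$$g(V)=\rho(V)\vee\frac{\theta(V)}{\sqrt s},\qquad \gamma=\min_{V\subsetneq\mathcal S}g(V),\qquad \sigma_*=\min_{V\subsetneq\mathcal S}\{\rho(V)\vee\theta(V)\},\tag{4}$$

and $\rho_*=\min_{V\subsetneq\mathcal S}\rho(V)$. The minima include $V=\{0\}$. These quantities depend only on the core and $s$, and

$$\rho_*\vee(\sigma_*/\sqrt s)\le\gamma\le\sigma_*.$$

In control theory, $\mathcal S_{\rm K}$ is the controllable subspace of a system with inputs $b_h$ and dynamics $M_h$ (Kalman, 1963). The number $\rho_*$ is an analogue of the distance to uncontrollability (Eising, 1984).

**Theorem 1.**

*(i) We have $\mathcal S_{\rm I}\subseteq\mathcal S_{\rm K}\subseteq\mathcal S$ and $\rho(\mathcal S_{\rm K})=0$. Moreover, $\mathcal S_{\rm K}=\mathcal S$ if and only if $\rho_*>0$.*

*(ii) Fix $H\ge2$, $d$ and the $\pi_h>0$. For Lebesgue-almost every choice of conditional means and covariances in $\mathbb R^d$, the standardized model has $\mathcal S_{\rm K}=\mathcal S=\mathbb R^d$.*

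*(iii) Let $H=2$ and $\Sigma_1,\Sigma_2\succ0$. Then $\mathcal S_{\rm K}\ne\mathcal S$ if and only if there are $x\neq0$ and $t\ne1$ with $\Sigma_1x=t\Sigma_2x$ and $x^\top(\mu_1-\mu_2)=0$.*

Theorem 1 translates classical facts about controllability. In particular, part (iii) is the test of Hautus (1969).

For an example, let $J$ be the adjacency matrix of a path on $d$ vertices, and let $0\le t\le1/10$. Take $\pi_1=\pi_2=1/2$ and

$$\eta_1=-\eta_2=te_1,\qquad \Psi_1=\tfrac32I+tJ,\qquad \Psi_2=\tfrac12I-tJ-2t^2e_1e_1^\top.\tag{5}$$

No proper $J$-invariant subspace contains $e_1$. Hence every proper $V$ has $\rho(V)\asymp t$, while $\theta(V)\asymp1$. It follows that $\sigma_*\asymp1$ and $\gamma\asymp t\vee s^{-1/2}$. The statistical difficulty does not depend on $t$, but $s/\gamma^2$ passes through every order between $s$ and $s^2$.

## 3 Krylov SAVE

### 3.1 Estimating matrix–vector products

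For any $v$, the vector $M_hv$ lies in $\mathcal S$ and is therefore sparse. We estimate it by one Lasso fit. Let $\bar X,\bar X_h,\widehat\Sigma,\widehat\Sigma_h$ be the usual sample moments, and let $\widehat w(z)$ minimize, to within $\epsilon^2$,

$$\tfrac12w^\top\widehat\Sigma w-w^\top z+\lambda\|w\|_1.\tag{6}$$

We use

$$\widehat b_h=\widehat w(\bar X_h-\bar X),\qquad \widehat M_h[v]=\widehat w\big\{(\widehat\Sigma_h-\widehat\Sigma)v/\|v\|_{(s)}\big\}.$$

Their *targets* are $b_h$ and $M_hv/\|v\|_{(s)}$. In both cases $z$ lies in the range of $\widehat\Sigma$, so (6) is bounded below.

### 3.2 Subspace estimation

Fix $\tau>0$ and the dictionary $\mathcal D=\{e_1,\ldots,e_p\}$. Start from an empty list $W$ of vectors, and repeatedly carry out the first applicable step below. Distances are Euclidean.

1. **Backward step.** If a member of $W$ is at distance less than $\tau/2$ from the span of the others, delete it.
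2. **Forward step.** Take an orthonormal basis $\mathcal U$ of $\mathrm{span}(W)$. Form the candidates $\widehat b_h$ and $\widehat M_h[v]$ for $h\le H$ and $v\in\mathcal U\cup\mathcal D$. If a candidate is at distance more than $2\tau$ from $\mathrm{span}(W)$, append it without normalizing.
3. **Stop.** Return $\widehat{\mathcal S}=\mathrm{span}(W)$ and $\widehat d=\dim\widehat{\mathcal S}$.

Simply estimating the Krylov matrix $(b_1,M_1b_1,\ldots,M_1^{d-1}b_1)$ would be wasteful. In example (5), its smallest singular value is $O(t^d)$, although $\rho_*\asymp t$. The procedure above restarts from an orthonormal basis at each step. It can also replace a direction found through a weak signal by a better estimate found later. As a result, errors do not compound.

### 3.3 Comparison with existing literature

Krylov sequences appear in the iterative Hessian transformation of Cook and Li (2002), for fixed $p$. The closest high-dimensional method is that of Jin and Luo (2025), who apply forward selection to Lasso estimates of a fixed pool of columns. Our dictionary $\mathcal D$ plays the role of their pool. With evenly spread loadings and $\Sigma=I$, however, each column of $M_h$ has norm $O(s^{-1/2})$, which exceeds the Lasso error only when $n\gtrsim s^2$. Our gain comes from the data-dependent inputs $\mathcal U$.

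Gaynanova and Wang (2019) and Wang and Wang (2026) project onto sparse vectors of the form $\Sigma_h^{-1}(\mu_j-\mu_l)$. These lie in $\mathcal S_{\rm K}$ but need not span it. Our forward–backward scheme borrows from Zhang (2011), and the volume-doubling argument for its termination from Awerbuch and Kleinberg (2008).

The principle that known directions help to reveal new ones underlies the leap exponents of Gaussian multi-index models (Abbe et al., 2023; Damian et al., 2025). Chen et al. (2026) treat sparse single-index models. These works concern isotropic Gaussian predictors and a fixed link, and their lower bounds apply to restricted classes of algorithms. For mixtures of two sparse regressions, Arpino and Venkataramanan (2023) showed that the $s^2$ barrier is confined to a symmetric regime. Our threshold is uniform over cores, allows an unknown covariance matrix, and comes with a reduction that applies to all polynomial-time algorithms. The rejection sampling in that reduction is in the spirit of Brennan et al. (2018).

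## 4 Theoretical properties

We observe $n$ independent copies of $(X,Y)$. The upper bounds use three assumptions.

(A1) For some $m\ge1$, we have $m^{-1}I\preceq\Sigma\preceq mI$ and $\|u^\top X\|_{\psi_2}\le m\|u\|_2$ for all $u$.

(A2) For some $a>0$, we have $\pi_h\ge a$ for all $h$.

(A3) We have $1\le d\le d_{\max}$, and the vectors in $\mathcal S$ are supported on a common set $\mathcal A$ with $|\mathcal A|\le s$.

We impose no irrepresentability condition, no minimum signal per variable, and no sparsity on $\Sigma$ or its inverse.

**Theorem 2 (Subspace estimation).** *Under (A1)–(A3), there are constants $c,C,C_\lambda,C_\tau$ such that the following holds. Let $\epsilon\le c$, $\lambda=C_\lambda\epsilon/\sqrt s$ and $\tau=C_\tau\epsilon$. With probability at least $1-C(ep/s)^{-s}$:*

*(i) The procedure stops after $O\{\log(1/\epsilon)\}$ steps, and $\widehat d\le d$. The subspace $V=P\widehat{\mathcal S}$ has dimension $\widehat d$ and satisfies*

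$$g(V)\le C\epsilon,\qquad \kappa(V):=\max_{h,j}\|Q_VM_he_j\|_\Sigma\le C\epsilon .$$

*(ii) If $V=\mathcal S$, and in particular if $\gamma>C\epsilon$, then $\widehat d=d$ and $D(\widehat{\mathcal S},\mathcal S)\le C\epsilon/\sigma_*$.*

The eigengap $\sigma$ of ZZH is the $d$th singular value of a submatrix of $(M_1,\ldots,M_H)$, so $\sigma\lesssim\sigma_*$. Their condition $\sigma\gtrsim(s^2\log p/n)^{1/2}$, with a large enough constant, therefore implies $\gamma>C\epsilon$. Our error bound is then smaller than theirs by a factor of order at least $\sqrt s$. By Theorem 1(ii), for almost every fixed core we need only $n\ge C_{\mathcal C}\,s\log(ep/s)$.

For the lower bounds, call a core *admissible* if $d\le d_{\max}$, $\pi_h\ge a$ and $\Psi_h\succeq aI$ for all $h$. Let $\mathcal P(\mathcal C)$ consist of the centered laws with core $\mathcal C$ and Gaussian $X\mid Y$ that satisfy (A3) and $aI\preceq\Sigma\preceq a^{-1}I$. These laws satisfy (A1) with $m$ depending only on $a$. The following benchmark shows that the rate in Theorem 2 is optimal for each core.

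**Proposition 1.**

*(i) Let $\mathcal D$ be enlarged by a $(2m)^{-1}$-net of the $s$-sparse unit vectors. Then Theorem 2(ii) holds with $\sigma_*$ in place of $\gamma$.*

*(ii) Let $\mathcal C$ be admissible, $s\ge C$ and $p\ge s^2$. For every estimator $\widetilde{\mathcal S}$, some law in $\mathcal P(\mathcal C)$ gives $D(\widetilde{\mathcal S},\mathcal S)\ge c\min(1,\epsilon/\sigma_*)$ with probability at least $1/2$.*

The net in part (i) is exponentially large. We next show that polynomial-time methods cannot replace $\gamma$ by $\sigma_*$. Algorithms may use real arithmetic, Gaussian and uniform random variables, and a bounded number of given real parameters. The *advantage* of a test is the absolute difference between its rejection probabilities under the two hypotheses.

**Hypothesis (SPCA).** Fix $\iota>0$. Let $k\to\infty$, $q=\lceil k^{2+\iota}\rceil$, $L\le k^{O(1)}$ and $0<\nu=O(1)$, with $L\nu^2=o(k^2)$. Let $v\in\mathbb R^q$ equal $k^{-1/2}$ on a uniformly random set of $k$ coordinates and zero elsewhere. Then every polynomial-time test between $N(0,I_q)^{\otimes L}$ and $N(0,I_q+\nu vv^\top)^{\otimes L}$ has advantage tending to zero.

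This is the usual conjectured barrier for sparse PCA. It is supported by planted clique reductions, which cover parts of the parameter range up to logarithmic factors (Gao et al., 2017; Brennan and Bresler, 2019), and by low-degree calculations (Ding et al., 2019). We use it as an assumption, in the regime

$$s\to\infty,\qquad s^{2+\delta}\le p\le s^{O(1)},\qquad s\le n\le s^{O(1)},\tag{7}$$

where $\delta>0$ is fixed.

**Theorem 3 (Computational lower bound).** *Assume (SPCA) and (7). There is $c_\delta>0$ with the following property. Take any sequence of admissible cores and subspaces $V\subsetneq\mathcal S$ such that*

$$n\rho(V)^2\le c_\delta\,s\log p,\qquad n\theta(V)^2=o(s^2).\tag{8}$$

*Then there is a prior on $\mathcal P(\mathcal C)$ under which every polynomial-time estimator $\widetilde{\mathcal S}$ of dimension at most $d_{\max}$ satisfies*

$$\|\Pi_{\widetilde{\mathcal S}}\,\Pi_{\mathcal S\ominus V}\|\to0\quad\text{in probability}.$$

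*In particular, if $n=o(s/\gamma^2)$, no such estimator is uniformly consistent over $\mathcal P(\mathcal C)$.*

The two theorems match subspace by subspace. Our procedure can stop at $V$ only if $n\rho(V)^2\lesssim s\log p$ and $n\theta(V)^2\lesssim s^2\log p$. Under (8), no efficient procedure finds a direction beyond $V$. The conditions on $\rho$ agree up to a constant, and those on $\theta$ up to a logarithmic factor.

The term $\kappa$ in Theorem 2 addresses a remark of ZZH, that columns of $M_h$ indexed by inactive predictors may carry useful signal. By (3), for $j\notin\mathcal A$,

$$M_he_j=\sum_{i\in\mathcal A}(\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal Aj})_i\,M_he_i .$$

Under the irrepresentability condition $\|\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal Aj}\|_1<1$, these columns never increase $\kappa$. Without it, they can be decisive. Take (5) with $d=1$ and $t=0$, which is hard for $n=o(s^2)$, and append the predictor $Z+\xi$, with $\xi\sim N(0,1)$ independent. The new predictor is inactive and leaves the core unchanged. Yet it makes $\kappa(\{0\})\ge1/2$, so order $s\log p$ observations now suffice.

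## 5 Extensions: sparse QDA

We add the QDA model, under which $\mathcal S$ is the central subspace (Cook and Yin, 2001).

(A4) For all $h$, we have $X\mid(Y=h)\sim N(\mu_h,\Sigma_h)$ and $\Psi_h\succeq aI$.

Let $\widehat\beta$ be an orthonormal basis of $\widehat{\mathcal S}$. Let $\widehat\phi$ be classical QDA fitted to $(\widehat\beta^\top X_i,Y_i)$, using the same sample. Write $R(\phi)$ for the misclassification probability of a rule, given the training data. Write $R(V)$ for the Bayes error when only $\{v^\top X:v\in V\}$ is observed. The full Bayes error is $R(\mathcal S)$. Define

$$R^\dagger(t)=\sup\{R(V):V\subseteq\mathcal S,\ g(V)\le t\}.$$

**Theorem 4 (Classification).**

*(i) Under (A1)–(A4), on the event of Theorem 2,*

$$R(\widehat\phi)\le R^\dagger(C\epsilon)+C\epsilon .$$

*Hence $R(\widehat\phi)-R(\mathcal S)\lesssim\epsilon$ if $\gamma>C\epsilon$. With no condition on the signal, $R(\widehat\phi)-R(\mathcal S)\lesssim\sqrt s\,\epsilon$.*

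*(ii) Assume (SPCA) and (7), and let $t=o(\sqrt{s/n})$. For any sequence of admissible cores, every polynomial-time classifier $\widetilde\phi$ satisfies*

$$\sup_{\mathcal P(\mathcal C)}\mathrm ER(\widetilde\phi)\ge R^\dagger(t)-o(1).$$

The last bound in part (i) improves the exponent $1/3$ of ZZH to $1/2$ and removes the eigengap. For a fixed core, the upper and lower bounds have the same limit.

**Corollary 1.** *Fix an admissible core. Suppose that (7) holds and $s\log p\ll n\ll s^2$. Uniformly over $\mathcal P(\mathcal C)$, with probability tending to one,*

$$\|Q_{\widehat{\mathcal S}}P_{\mathcal S_{\rm K}}\|_\Sigma\le C_{\mathcal C}\,\epsilon,\qquad R(\widehat\phi)\le R(\mathcal S_{\rm K})+C_{\mathcal C}\,\epsilon .$$

*Under (SPCA), the smallest limiting worst-case error of a polynomial-time classifier over $\mathcal P(\mathcal C)$ is exactly $R(\mathcal S_{\rm K})$.*

## 6 Discussion

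Second moments carry an extra computational cost only when some directions are weakly coupled to the conditional means and to the remaining directions. Formula (4) measures that cost for every core.

Several limitations remain. The lower bounds take the worst case over loadings and nuisance covariances, and particular loadings, such as those with shared supports, can be easier. A logarithmic gap remains in the condition on $\theta$. We do not claim that the remainder $\epsilon$ in Theorem 4 is optimal. Finally, the tuning parameters depend on $s$ and on the model constants, and we have not studied the procedure numerically.

## References

Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *Conference on Learning Theory*.

Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.

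Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. arXiv:1902.07380.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. arXiv:1806.07508.

Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *The Annals of Statistics*, 49:1537–1568.

Chen, S., Wu, B., Lu, M., Yang, Z., and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics*, 30:455–474.

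Cook, R. D. and Weisberg, S. (1991). Discussion of sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:328–332.

Cook, R. D. and Yin, X. (2001). Dimension reduction and visualization in discriminant analysis. *Australian & New Zealand Journal of Statistics*, 43:147–199.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

Eising, R. (1984). Between controllable and uncontrollable. *Systems & Control Letters*, 4:263–264.

Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. *The Annals of Statistics*, 45:2074–2101.

Gaynanova, I. and Wang, T. (2019). Sparse quadratic classification rules via linear dimension reduction. *Journal of Multivariate Analysis*, 169:278–299.

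Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 31:443–448.

Jin, Y. and Luo, W. (2025). A unified generalization of the inverse regression methods via column selection. *Journal of the Royal Statistical Society Series B*, qkaf038.

Kalman, R. E. (1963). Mathematical description of linear dynamical systems. *SIAM Journal on Control*, 1:152–192.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327.

Lin, Q., Zhao, Z., and Liu, J. S. (2019). Sparse sliced inverse regression via lasso. *Journal of the American Statistical Association*, 114:1726–1739.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Tan, K. M., Wang, Z., Liu, H., and Zhang, T. (2018). Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. *Journal of the Royal Statistical Society Series B*, 80:1057–1086.

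Wang, Y. and Wang, T. (2026). Multi-group quadratic discriminant analysis via projection. arXiv:2601.05415.

Zeng, J., Mai, Q., and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction. *Journal of the American Statistical Association*, 119:343–355.

Zeng, J., Zhang, X., and Hao, N. Second-order sparse sufficient dimension reduction with applications to quadratic discriminant analysis. Manuscript.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57:4689–4708.

# Supplementary Materials

By (2) and (A2), we have $H\le1/a$, $\|b_h\|_\Sigma\le a^{-1/2}$ and $\|M_h\|_\Sigma\le1/a$. We also use the following standard bound, valid in any dimension when $A,A'\succeq aI$:

$$\mathrm{KL}\{N(\mu,A),N(\mu',A')\}\le\frac{\|\mu-\mu'\|_2^2}{2a}+\frac{\|A-A'\|_F^2}{2a^2}.\tag{S.1}$$

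## S.1 Proof of Theorem 1

(i) The space $\mathcal S$ is invariant and contains $\mathcal S_{\rm I}$. A subspace $V\subseteq\mathcal S$ has these two properties exactly when $\rho(V)=0$. The minimum defining $\rho_*$ is attained by compactness, and the claims follow.

(ii) The determinant of $(b_1,M_1b_1,\ldots,M_1^{d-1}b_1)$ is a rational function of the conditional moments. It suffices to show that it is not identically zero. Take $\mu_1=te_1$ and $\Sigma_1=I+tJ$. Give all other classes the common mean and covariance that make $\mathrm EX=0$ and $\Sigma=I$, which is possible for small $t>0$. The matrix is then triangular with diagonal $t,t^2,\ldots,t^d$.

(iii) Suppose $\mathcal S_{\rm K}\ne\mathcal S$. By self-adjointness, $\mathcal S\ominus\mathcal S_{\rm K}$ contains an eigenvector $x$ of $M_1$, say $\Sigma_1x=c_1\Sigma x$. Since $x^\top\mu_h=\langle x,b_h\rangle=0$, equation (2) gives $\Sigma_2x=c_2\Sigma x$ with $\pi_1c_1+\pi_2c_2=1$. Both $c_h$ are positive. If they were equal, then $M_1x=M_2x=0$, so $x$ would be orthogonal to $\mathcal S$. Hence $t=c_1/c_2\neq1$.

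Conversely, take $x$ and $t$ as stated. Centering gives $x^\top\mu_h=0$, so $\Sigma x=(\pi_1t+\pi_2)\Sigma_2x$. Thus $x$ is a common eigenvector of $M_1$ and $M_2$ with $M_2x\ne0$, and so $x\in\mathcal S$. Its orthogonal complement is invariant and contains $\mathcal S_{\rm I}$, so it contains $\mathcal S_{\rm K}$. ∎

## S.2 Uniform bounds for the Lasso fits

**Lemma S.1.** *Let $\epsilon\le c$. With probability at least $1-C(ep/s)^{-s}$, simultaneously for all $h,u,v$,*

$$|\widehat\pi_h-\pi_h|\lesssim\epsilon,\qquad |u^\top(\bar X_h-\mu_h)|+|u^\top\bar X|\lesssim\epsilon\|u\|_{(s)},$$

$$|u^\top(\widehat\Sigma_h-\Sigma_h)v|+|u^\top(\widehat\Sigma-\Sigma)v|\lesssim\epsilon\|u\|_{(s)}\|v\|_{(s)} .$$

*Proof.* First let $u,v$ be $s$-sparse unit vectors. The variables $I(Y=h)$, $I(Y=h)u^\top X$ and $I(Y=h)u^\top XX^\top v$ have bounded sub-exponential norms. Take a $1/4$-net of the unit sphere on each support, with at most $(9ep/s)^s$ points in total. By Bernstein's inequality and a union bound, all the corresponding sample averages are within $C\epsilon$ of their means, with the stated probability. Passing from the nets to all sparse unit vectors costs a factor of at most two.

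On this event $\widehat\pi_h\ge a/2$. The quantities in the lemma are then Lipschitz functions of these averages, which proves the claim for sparse vectors.

For general $u$, sort the coordinates by magnitude and split $u$ into consecutive blocks $u_1,u_2,\ldots$ of size $s$. Since $\|u_{l+1}\|_2\le\|u_l\|_1/\sqrt s$, we have $\sum_l\|u_l\|_2\le\|u\|_{(s)}$. Do the same for $v$ and use bilinearity. ∎

**Lemma S.2.** *On this event, for a suitable $C_\lambda$, every $\widehat b_h$ and every $\widehat M_h[v]$ with $v\neq0$ is within $C_1\epsilon$ of its target in the norm $\|\cdot\|_{(s)}$.*

*Proof.* Let $w^*$ be the target and $z$ the input to (6). The vector $w^*\in\mathcal S$ is $s$-sparse and has bounded norm. Since $\Sigma w^*$ is the population version of $z$, Lemma S.1 gives

$$|u^\top(z-\widehat\Sigma w^*)|\le\xi\|u\|_{(s)}\quad\text{for all }u,$$

where $\xi=C_2\epsilon$ and $C_2\ge1$. Set $\lambda=2\xi/\sqrt s$ and $u=\widehat w(z)-w^*$. Comparing objective values gives

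$$\tfrac12u^\top\widehat\Sigma u\le\xi\|u\|_{(s)}+\lambda(2\sqrt s\|u\|_2-\|u\|_1)+\xi^2=\xi\big(5\|u\|_2-\|u\|_1/\sqrt s+\xi\big).$$

The left side is nonnegative, so $\|u\|_{(s)}\le6\|u\|_2+\xi$. If $\|u\|_2\le\xi$, we are done. Otherwise $\|u\|_{(s)}\le7\|u\|_2$, and Lemma S.1 gives $u^\top\widehat\Sigma u\ge\|u\|_2^2/(2m)$ for small $\epsilon$. The display then yields $\|u\|_2\le24m\xi$. ∎

The bound is uniform in $v$, so it covers inputs that depend on the data.

## S.3 Proof of Theorem 2

Work on the event of Lemma S.1, and set $\tau=5md_{\max}C_1\epsilon$. Every list member $w_i$ has a target $w_i^*\in\mathcal S$ with $\|w_i-w_i^*\|_{(s)}\le C_1\epsilon$. The list is always linearly independent.

*Step 1: lists that admit no backward step.* For such a list, each $w_i$ is at distance at least $\tau/2$ from the span of the others. Hence, for any coefficient vector $t$,

$$\Big\|\sum_it_iw_i\Big\|_2\ge\frac\tau2\|t\|_\infty .$$

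If the list had more than $d$ members, some $t\ne0$ with at most $d+1$ nonzero entries would satisfy $\sum_it_iw_i^*=0$. The left side would then be at most $(d+1)C_1\epsilon\|t\|_\infty$, contradicting the choice of $\tau$. So the list has at most $d$ members.

For $x=\sum_it_iw_i$, put $x^*=\sum_it_iw_i^*\in\mathcal S$. Then

$$\|x-x^*\|_{(s)}\le dC_1\epsilon\,\frac{2\|x\|_2}{\tau}\le\frac{\|x\|_2}{2m}.$$

We also have $\|x^*\|_{(s)}\le2\|x^*\|_2$ and $\|x-Px\|_\Sigma\le\|x-x^*\|_\Sigma$. Therefore

$$\|x\|_{(s)}\le4\|x\|_2,\qquad \|Px\|_\Sigma\ge\tfrac12\|x\|_\Sigma\qquad\text{for all }x\in\mathrm{span}(W).\tag{S.2}$$

*Step 2: termination.* For a list of length $\ell$, let $\Phi=\det(W^\top W)^{1/2}/\tau^\ell$, with $\Phi=1$ for the empty list. Appending a vector at distance $r$ from the span multiplies $\Phi$ by $r/\tau$. Deleting a vector at distance $r$ from the span of the others multiplies it by $\tau/r$. Thus every step more than doubles $\Phi$.

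By Step 1, the length never exceeds $d+1$, and all members have bounded norm. Hence $\Phi\le(C/\epsilon)^{d+1}$, and the number of steps is $O\{\log(1/\epsilon)\}$.

*Step 3: the stopping condition.* Write $\widehat P=P_{\widehat{\mathcal S}}$ and $\widehat Q=I-\widehat P$. At termination, every target is within $2\tau+C_1\epsilon$ of $\widehat{\mathcal S}$. By (S.2), every input $v\in\mathcal U\cup\mathcal D$ has $\|v\|_{(s)}\le4$. Since $|\mathcal U|\le d$, we obtain

$$\|\widehat Qb_h\|_\Sigma+\|\widehat QM_h\widehat P\|_\Sigma+\max_{v\in\mathcal D}\|\widehat QM_hv\|_\Sigma\lesssim\epsilon.\tag{S.3}$$

By (S.2), $V=P\widehat{\mathcal S}$ has dimension $\widehat d$, and each $y\in V$ equals $Px$ for some $x\in\widehat{\mathcal S}$ with $\|x\|_\Sigma\le2\|y\|_\Sigma$. By (3), $M_hy=M_hx$, so the part of $x$ outside $\mathcal S$ has no effect. This gives

$$\|\widehat QM_hP_V\|_\Sigma\lesssim\epsilon.\tag{S.4}$$

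For $y\in\mathcal S$, the vector $P\widehat Py$ lies in $V$, so

$$\|Q_Vy\|_\Sigma\le\|y-P\widehat Py\|_\Sigma=\|P\widehat Qy\|_\Sigma\le\|\widehat Qy\|_\Sigma.\tag{S.5}$$

Combining (S.3)–(S.5) gives $\rho(V)\vee\kappa(V)\lesssim\epsilon$.

By (3), the norm defining $\theta(V)$ is attained at some $u\in\mathcal S$ with $\|u\|_\Sigma=1$. Such a vector has $\|u\|_1\le\sqrt{ms}$, so $\theta(V)\le\sqrt{ms}\,\kappa(V)$. This proves (i).

*Step 4: accuracy.* If $\gamma>C\epsilon$, part (i) forces $V=\mathcal S$. Whenever $V=\mathcal S$, we have $\widehat d=d$. Define

$$\mathcal T:\mathbb R^H\times\mathcal S^H\to\mathcal S,\qquad \mathcal T(t,y)=\sum_h(t_hb_h+M_hy_h).$$

By (S.3) and (S.4), $\widehat Q\mathcal T$ has norm $O(\epsilon)$. For $u\in\mathcal S$ with $\|u\|_\Sigma=1$, applying the definition of $\sigma_*$ to $\mathcal S\ominus\mathrm{span}(u)$ gives

$$\max_h\{|\langle u,b_h\rangle|\vee\|M_hu\|_\Sigma\}\ge\sigma_* .$$

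Thus the adjoint of $\mathcal T$ is bounded below by $\sigma_*$, and $\mathcal T$ has a right inverse of norm at most $1/\sigma_*$. It follows that $\|\widehat QP\|_\Sigma\lesssim\epsilon/\sigma_*$. Since the dimensions agree,

$$D(\widehat{\mathcal S},\mathcal S)\le\|(I-\Pi_{\widehat{\mathcal S}})\Pi_{\mathcal S}\|\le m\|\widehat QP\|_\Sigma\lesssim\epsilon/\sigma_* .\qquad∎$$

## S.4 Proof of Proposition 1

(i) The preceding proof gives $\|Q_VM_hv\|_\Sigma\lesssim\epsilon$ for every $v$ in the net. Choose $h$ and $u\in\mathcal S$ attaining $\theta(V)$, scaled so that $\|u\|_2=1$. For the nearest net point $v$,

$$\|Q_VM_hv\|_\Sigma\ge\theta(V)(\|u\|_\Sigma-\|u-v\|_\Sigma)\ge\theta(V)/(2\sqrt m).$$

Hence $\rho(V)\vee\theta(V)\lesssim\epsilon$, and $\sigma_*>C\epsilon$ forces $V=\mathcal S$.

(ii) Rotate the core so that $e_d$ is orthogonal to a subspace attaining $\sigma_*$. Then $|e_d^\top\eta_h|\le\sigma_*$ and $\|(\Psi_h-I)e_d\|_2\le\sigma_*$.

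Let $k=\lfloor s/2\rfloor$. By Lemma 4.10 of Massart (2007), there is a family of $k$-subsets of $\{d+1,\ldots,p\}$ with log-cardinality at least $cs\log(ep/s)$ and pairwise symmetric differences of size at least $k/2$. For the normalized indicator $w$ of each subset and for $0<t\le1$, set

$$\beta_w=(e_1,\ldots,e_{d-1},\sqrt{1-t^2}\,e_d+tw).$$

The law with $X\mid(Y=h)\sim N\{\beta_w\eta_h,\ I+\beta_w(\Psi_h-I)\beta_w^\top\}$ belongs to $\mathcal P(\mathcal C)$. Two such laws have subspaces at distance $D\ge t/(2\sqrt d)$. Their class means differ by at most $2t\sigma_*$, and their class covariances by at most $4t\sigma_*$ in Frobenius norm.

By (S.1), the divergence between the two samples is $O(nt^2\sigma_*^2)$. Fano's inequality with $t=c\min(1,\epsilon/\sigma_*)$ completes the proof. ∎

## S.5 Proof of Theorem 3

The reduction must add a mean along an unknown sparse vector. We add it to all $q$ input coordinates, and then hide the wrongly shifted coordinates among many new ones.

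**Lemma S.3.** *Let $k\to\infty$, $k^2\le q=o(p')$ and $\alpha=\sqrt{q/p'}$. Let $x\in\mathbb R^{n'}$ satisfy*

$$\|x\|_2^2\le\frac{\log^2(1/\alpha)}{16\log p'}.$$

*There is a randomized polynomial-time map that shifts $q$ input vectors in $\mathbb R^{n'}$ by $x$ and places them at recorded positions among $p'$ output vectors. It has the following properties, up to total variation $o(1)$, uniformly in $x$ and $y$.*

*(a) If the inputs are independent $N(0,I)$, so are the outputs.*

*(b) Suppose the inputs are independent, with $k$ of them $N(y,I)$ and the rest $N(0,I)$. Then the set $T$ of output positions of those $k$ inputs is uniform. Given $T$, the outputs are independent, with law $N(x+y,I)$ on $T$ and $N(0,I)$ elsewhere.*

*Proof.* Let $f_x$ be the density of $N(x,I)$, and let $f$ be the density proportional to $(f_0-\alpha f_x)_+$. The normalizing integral is at least $1-\alpha$. We can therefore sample from $f$ by rejection from $f_0$, and allowing $p'$ trials per vector makes the total failure probability $o(1)$.

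Draw $B\sim\mathrm{Bin}(p'-k,\alpha)$. Since $\mathrm EB\asymp\sqrt{qp'}\gg q$, we have $B\ge q$ with probability $1-o(1)$. On this event, output the following vectors in uniformly random order:

- the $q$ shifted inputs;
- $B+k-q$ new draws from $f_x$;
- $p'-k-B$ draws from $f$.

Put $\bar f=\alpha f_x+(1-\alpha)f$. Then $\bar f\le f_0+(\alpha f_x-f_0)_+$. Under $f_x$, the variable $\log(f_x/f_0)$ is $N(\|x\|_2^2/2,\|x\|_2^2)$, and $\|x\|_2^2\le\log(1/\alpha)$. Hence

$$\mathrm{TV}(\bar f,f_0)\le\Pr_{f_x}(f_x/f_0>1/\alpha)\le\exp\Big\{-\frac{\log^2(1/\alpha)}{8\|x\|_2^2}\Big\}\le(p')^{-2}.$$

In case (b), the outputs outside $T$ are $B$ draws from $f_x$ and $p'-k-B$ draws from $f$, in random order. Because $B$ is binomial, they form an independent sample from $\bar f$. Replacing $\bar f$ by $f_0$ costs at most $1/p'$ in total variation.

In case (a), the number of draws from $f_x$ is $B+k$. In an independent sample of size $p'$ from $\bar f$, it would be $B+B'$, with $B'\sim\mathrm{Bin}(k,\alpha)$ independent of $B$. By unimodality of the binomial law, the total variation between these two counts is at most

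$$k\,\mathrm{TV}(B,B+1)=k\max_j\Pr(B=j)\lesssim k(qp')^{-1/4}=o(1).$$

We again replace $\bar f$ by $f_0$. ∎

*Step 1: decomposing the core.* Let $r=d-\dim V$. Rotate the core so that $Z=(Z_1,Z_2)$, where $Z_1$ corresponds to $V$ and $Z_2\in\mathbb R^r$. Given $Y=h$ and $Z_1$, the vector $Z_2$ is $N(\zeta,\Gamma_h)$, where

$$\zeta=\eta_{h,2}+\Psi_{h,21}\Psi_{h,11}^{-1}(Z_1-\eta_{h,1}),\qquad \Gamma_h=\Psi_{h,22}-\Psi_{h,21}\Psi_{h,11}^{-1}\Psi_{h,12}.$$

By definition, $\|\eta_{h,2}\|_2$ and $\|\Psi_{h,21}\|$ are at most $\rho(V)$. Likewise, $\|\Psi_{h,21}\|$ and $\|\Psi_{h,22}-I\|$ are at most $\theta(V)\le1/a$. Therefore

$$\mathrm E\|\zeta\|_2^4\lesssim\rho(V)^4,\qquad \Gamma_h\succeq aI,\qquad \|\Gamma_h-I\|\lesssim\theta(V).$$

Let $\omega\in[a,1]$ be the minimum of one and all eigenvalues of the $\Gamma_h$. Then $G_h=\Gamma_h/\omega-I$ satisfies $0\preceq G_h\preceq C\theta(V)I$. Set

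$$\nu=C\theta(V)\vee n^{-1/2},\qquad A_h=(G_h/\nu)^{1/2}\preceq I.$$

*Step 2: the prior.* Put $k=\lfloor s/d\rfloor$, $p'=\lfloor p/d\rfloor$ and $q=\lceil k^{2+\delta/2}\rceil$. Reserve $d-r$ coordinates for $Z_1$, and take $r$ further disjoint blocks of $p'$ coordinates. Independently in each block $j$, let $v_j$ be the normalized indicator of a uniform $k$-subset. Define

$$\beta=(e_1,\ldots,e_{d-r},v_1,\ldots,v_r),\qquad X=\beta Z+\sqrt\omega\,(I-\beta\beta^\top)\xi,$$

where $\xi\sim N(0,I_p)$ is independent of $(Y,Z)$. This law belongs to $\mathcal P(\mathcal C)$, and $\mathcal S\ominus V=\mathrm{span}(v_1,\ldots,v_r)$.

Since $\Gamma_h=\omega(I+G_h)$, the blocks of $X/\sqrt\omega$, given $(Y,Z_1)$, are jointly distributed as

$$(\zeta_j/\sqrt\omega+t_j)v_j+\xi_j,\qquad j=1,\ldots,r.\tag{S.6}$$

Here $t\sim N(0,G_Y)$ and the $\xi_j\sim N(0,I_{p'})$ are independent.

*Step 3: the reduction.* Let $n'=n+1$. We are given sparse PCA observations $O_{il}\in\mathbb R^q$, for $i\le n'$ and $l\le r$. Under the alternative, $O_{il}=\sqrt\nu\,z_{il}v+\xi_{il}$, with independent standard normal $z_{il}$ and $\xi_{il}$. Under the null, the first term is absent.

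Draw $(Y_i,Z_{1i})$ independently from the core, and compute $\zeta_i$. Using new standard normal vectors $\xi_{il}'$, form

$$O_{ij}'=\sum_l(A_{Y_i})_{jl}O_{il}+\sum_l\{(I-A_{Y_i}^2)^{1/2}\}_{jl}\,\xi_{il}' .$$

Under the alternative, $O_{ij}'=t_{ij}v+\xi_{ij}''$, where $t_i=\sqrt\nu A_{Y_i}z_i\sim N(0,G_{Y_i})$. The $\xi_{ij}''$ are independent standard normal vectors, independent of all $(Y_i,Z_{1i},t_i)$. Under the null, $O'_{ij}=\xi''_{ij}$.

For each $j$, apply Lemma S.3 to the $q$ columns of the matrix with rows $O'_{1j},\ldots,O'_{n'j}$, using

$$x_j=(\zeta_{1j},\ldots,\zeta_{n'j})^\top/\sqrt{\omega k}.$$

By Chebyshev's inequality and (8), with probability $1-o(1)$,

$$\max_j\|x_j\|_2^2\le Cn\rho(V)^2/s\le Cc_\delta\log p .$$

By (7), $\log(1/\alpha)\ge c'_\delta\log p$ for some $c'_\delta>0$. So the lemma applies when $c_\delta$ is small enough.

Multiply the outputs by $\sqrt\omega$ and use them as the $r$ blocks. Insert the $Z_{1i}$, and fill the unused coordinates with independent $N(0,\omega)$ variables. Up to total variation $o(1)$, we obtain the following.

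- *Under the alternative,* condition on $v$ and all $(Y_i,Z_{1i},t_i)$, and use Lemma S.3(b) with $y=(t_{ij})_{i\le n'}/\sqrt k$. The rows have the form (S.6). Thus $(v_1,\ldots,v_r)$ follows the prior, and the data are $n+1$ independent observations from the corresponding law.
- *Under the null,* Lemma S.3(a) shows that all coordinates other than $Z_1$ are noise, independent of all $(Y_i,Z_{1i})$.

*Step 4: the test.* Suppose that, along a subsequence, $\|\Pi_{\widetilde{\mathcal S}}\Pi_{\mathcal S\ominus V}\|\ge c_0$ with probability at least $c_0>0$. Run the estimator on the first $n$ simulated observations.

For each member $u$ of a Euclidean orthonormal basis of $\widetilde{\mathcal S}$, let $u^{(j)}\in\mathbb R^q$ collect its entries at the recorded input positions in block $j$. Under the alternative, $v^\top u^{(j)}=v_j^\top u$. So, with probability at least $c_0-o(1)$, some pair $(u,j)$ has

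$$|v^\top u^{(j)}|\ge c_1:=c_0/d_{\max}.$$

Take $L'=\lceil k/\nu^2\rceil$ further sparse PCA observations $O_l$. Reject the null if, for some pair $(u,j)$,

$$\frac1{L'}\sum_{l\le L'}(O_l^\top u^{(j)})^2-\|u^{(j)}\|_2^2>\frac{c_1^2\nu}{2}.$$

Conditionally on $u^{(j)}$ and $v$, the left side has mean zero under the null and mean $\nu(v^\top u^{(j)})^2$ under the alternative. Its variance is $O(\nu^2/k)$ in both cases. By Chebyshev's inequality, the test has advantage at least $c_0-o(1)$.

The test runs in polynomial time and uses $L=r(n+1)+L'\le k^{O(1)}$ observations. By (8),

$$L\nu^2\lesssim n\theta(V)^2+k=o(k^2).$$

This contradicts (SPCA).

Finally, if $n=o(s/\gamma^2)$, a subspace attaining $\gamma$ satisfies (8). Then $D(\widetilde{\mathcal S},\mathcal S)\ge(2d)^{-1/2}-o_P(1)$ under the prior. ∎

## S.6 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4(i).* By (S.2) and Lemma S.1, the fitted class probabilities, means and covariances of $\widehat\beta^\top X$ are within $C\epsilon$ of their population values. The population covariances are at least $(a/m)I$. By (S.1), with $a/(2m)$ in place of $a$, and Pinsker's inequality, the fitted and true laws of $(\widehat\beta^\top X,Y)$ are within $C\epsilon$ in total variation. Since $\widehat\phi$ is the Bayes rule of the fitted law,

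$$R(\widehat\phi)\le R(\widehat{\mathcal S})+C\epsilon.\tag{S.7}$$

Now change coordinates so that $\Sigma=I$. Then $X\mid(Y=h)\sim N(b_h,I+M_h)$, with $I+M_h\succeq aI$. For any subspace $U$, the number $R(U)$ is the Bayes error of the model with classes $N(P_Ub_h,I+P_UM_hP_U)$. Bayes errors differ by at most the total variation between the models. So for subspaces $U,U'$ of dimension at most $d$, (S.1) gives

$$|R(U)-R(U')|\lesssim\max_h\big\{\|(P_U-P_{U'})b_h\|_2+\|P_UM_hP_U-P_{U'}M_hP_{U'}\|\big\}.\tag{S.8}$$

We apply this to $\widehat{\mathcal S}$ and $V=P\widehat{\mathcal S}$. The mean term is $O(\epsilon)$ by (S.3) and $\rho(V)\lesssim\epsilon$. For the same reasons, the covariance term is at most $\|M_h\widehat P-M_hP_V\|+C\epsilon$.

Since $P\widehat P=P_V\widehat P$, equation (3) gives $M_hP_V-M_h\widehat P=M_hP_V\widehat Q$. Taking adjoints and using (S.4),

$$\|\widehat QP_VM_h\|\le\|\widehat QM_hP_V\|+\|P_VM_h-M_hP_V\|\le C\epsilon+2\rho(V)\lesssim\epsilon .$$

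Hence $R(\widehat\phi)\le R(V)+C\epsilon$, where $g(V)\le C\epsilon$. This is the first claim.

If $\gamma>C\epsilon$, then $V=\mathcal S$. In general, (S.8) gives

$$R(V)-R(\mathcal S)\lesssim\rho(V)+\theta(V)\lesssim\sqrt s\,\epsilon .\qquad∎$$

*Proof of Theorem 4(ii).* Choose $V$ with $g(V)\le t$ and $R(V)\ge R^\dagger(t)-o(1)$. If $V=\mathcal S$, there is nothing to prove. Otherwise (8) holds, and we use the reduction of Section S.5.

Train $\widetilde\phi$ on the first $n$ simulated observations, and reject the null if it classifies the last observation correctly. Under the null, only $Z_1$ carries information about that label, so the misclassification probability is at least $R(V)-o(1)$. Under the alternative, it equals the prior average of $\mathrm ER(\widetilde\phi)$, up to $o(1)$. By (SPCA), the two probabilities differ by $o(1)$. ∎

*Proof of Corollary 1.* By (S.3), for every $y$,

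$$\|\widehat QM_hy\|_\Sigma\le C\epsilon\|y\|_\Sigma+a^{-1}\|\widehat Qy\|_\Sigma .$$

The space $\mathcal S_{\rm K}$ has a basis, determined by the core, of vectors $M_{h_1}\cdots M_{h_l}b_h$ with $l<d$. Induction on $l$ gives $\|\widehat QP_{\mathcal S_{\rm K}}\|_\Sigma\le C_{\mathcal C}\epsilon$.

For small $\epsilon$, the subspace $U=\widehat P\mathcal S_{\rm K}\subseteq\widehat{\mathcal S}$ therefore has the same dimension as $\mathcal S_{\rm K}$, and $\|P_U-P_{\mathcal S_{\rm K}}\|_\Sigma\le C_{\mathcal C}\epsilon$. By (S.7) and (S.8), after enlarging $C_{\mathcal C}$,

$$R(\widehat\phi)\le R(U)+C\epsilon\le R(\mathcal S_{\rm K})+C_{\mathcal C}\epsilon .$$

For the lower bound, $g(\mathcal S_{\rm K})\le1/(a\sqrt s)=o(\sqrt{s/n})$. Apply Theorem 4(ii) with $t=1/(a\sqrt s)$. ∎
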